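\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathsf P}
\newcommand{\E}{\mathsf E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title[The one-fifth law in two-round elections]
{A Short Proof of the One-Fifth Law in Two-Round Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a two-round election with an even number $n$ of candidates and $m$
voters, whose preference lists are independent uniform rotations of
$(1,\ldots,n)$. De Santis, Di Crescenzo and Mustaro introduced a family of
first-round partitions, indexed by a width $l$, designed to favor one candidate.
They proved that, if $n\to\infty$ and $m/\log n\to\infty$, the best width is
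asymptotic to $n/5$ and the corresponding failure probability is at most
$(4/5+o(1))^m$. We give a one-page proof, which uses only Markov's inequality,
the union bound and the probabilities of two explicit events. It also shows that
the constant $4/5$ is exact. One further estimate weakens the condition
$m/\log n\to\infty$ to $m\to\infty$.
\end{abstract}

\maketitle

% ======================================================
\section{Introduction}
% ======================================================

The organizer of an election can influence its outcome by deciding which
candidates meet in the first round. A basic example is the following. The
candidates are split into two groups, each group elects a finalist by plurality,
and a majority vote decides between the two finalists. This form of agenda
control goes back to Bartholdi, Tovey and Trick \cite{BTT}, who studied its
computational complexity. For knockout tournaments, De Baets and De Santis
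\cite{DBDS} constructed deterministic and random electorates under which the
choice of the bracket can make any candidate win.

De Santis, Di Crescenzo and Mustaro \cite{DDM} studied the two-round scheme with
$n$ candidates on a circle and $m$ voters, each of whom ranks the candidates
clockwise from a uniformly random starting point. Ties void the election. To
favor candidate $1$, the organizer puts a block of $l$ consecutive candidates in
each group and lets the others alternate. The main result of \cite{DDM}, its
Theorem~2, concerns the regime $n\to\infty$, $m/\log n\to\infty$. It states that
every optimal width satisfies $l/n\to1/5$, and that candidate $1$ then fails
with probability at most $(4/5+o(1))^m$.

The proof in \cite{DDM} is the only one we know. Most of its work goes into
excluding the other widths, by means of Cram\'er's theorem, a comparison in the
stochastic order, and two arguments along subsequences. For wide blocks it
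estimates the probability that candidate $1$ fails to beat the expected opponent
$l+1$. It must then subtract the probability that $l+1$ does not reach the
final, and show that this correction has smaller exponential order.

Our starting point is that the identity of the opponent does not matter. A voter
who prefers $l+1$ to $1$ prefers \emph{every} member of the second group to $1$.
Hence candidate $1$ fails as soon as these voters make up half of the
electorate, whatever happens in the first round. Candidate $1$ also fails if he
receives no first-round vote. These two events give explicit lower bounds on the
failure probability for all $n$, $m$ and $l$, and they replace all the steps
listed above. With $x=l/n$, the bounds are essentially
$\big(2\sqrt{x(1-x)}\big)^m$ and $(1-x)^m$. Both bases are at most $4/5$ only
when $x=1/5$, so it is enough to add an upper bound at the single width
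$\lfloor n/5\rfloor$.

That upper bound follows the idea of \cite{DDM}: a union bound over pairwise
comparisons, each controlled by Chernoff's method \cite{Chernoff}. We need
neither the optimal Chernoff parameter nor a rate function. Our estimate of a
central binomial term is the standard one from the method of types
\cite[Chapter~11]{CT}; see \cite{ACP} for an application of that method to
plurality winners of random samples. No result from these works is used without
proof.

The paper is organized as follows. Section~\ref{sec:prelim} describes the model.
Section~\ref{sec:main} proves the theorem of \cite{DDM}, with the exact decay
rate. Section~\ref{sec:slow}, which is not needed for that proof, shows that the
same conclusions hold as $n\to\infty$ if and only if $m\to\infty$.

% ======================================================
\section{Preliminary results}\label{sec:prelim}
% ======================================================

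The set of candidates is $[n]=\{1,\ldots,n\}$, where $n\ge6$ is even; all limits
in $n$ are taken along even integers. There are $m\ge1$ voters. Voter $j$ has a
\emph{seed} $s_j\in[n]$ and the preference list
\[
(s_j,\,s_j+1,\ldots,n,\,1,\ldots,s_j-1).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The seeds $s_1,\ldots,s_m$ are independent and uniform on $[n]$.
\end{assumption}

In a vote among the candidates of a set $D\subseteq[n]$, each voter chooses the
first element of $D$ on her list. A candidate wins this vote if he has strictly
more votes than every other element of $D$. For $S\subseteq[n]$, let $N(S)$ be
the number of voters with seed in $S$. Then $i\in D$ receives $N(V_D(i))$ votes,
where the \emph{arc} $V_D(i)$ runs clockwise from the preceding element of $D$,
excluded, to $i$, included. The arcs $V_D(i)$, $i\in D$, partition $[n]$.

\begin{definition}[\cite{DDM}]
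For an integer \emph{width} $l$ with $2\le l\le n/2-1$, split $[n]$ into two
groups of size $n/2$:
\begin{align*}
A&=\{1,\ldots,l\}\cup\{l+2,l+4,\ldots,n-l\},\\
B&=\{l+1,l+3,\ldots,n-l-1\}\cup\{n-l+1,\ldots,n\}.
\end{align*}
Let $p_1(n,m,l)$ be the probability that candidate $1$ wins the vote in $A$,
that some candidate $k$ wins the vote in $B$, and that $1$ wins the final vote
in $\{1,k\}$. We write $q(n,m,l)=1-p_1(n,m,l)$, and we denote by $L_{opt}(n,m)$
the set of widths that maximize $p_1(n,m,l)$.
\end{definition}

We call $1$ and $l+1$ the \emph{leaders} of $A$ and $B$, and we set
$W=\{2,\ldots,l+1\}$.

\begin{lemma}\label{lem:arcs}
\begin{enumerate}
\item[(i)] Within each group, the arc of the leader has $l+1$ elements and every
other arc has at most $2$.
\item[(ii)] In a final between $1$ and any $k\in B$, candidate $k$ receives at
least $N(W)$ votes, with equality if $k=l+1$.
\end{enumerate}
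\end{lemma}

\begin{proof}
We have $V_A(1)=\{n-l+1,\ldots,n,1\}$ and $V_B(l+1)=\{1,\ldots,l+1\}$. Every
other candidate exceeds his predecessor in the same group by $1$ or $2$. For
(ii), note that $V_{\{1,k\}}(k)=\{2,\ldots,k\}$ and $\min B=l+1$.
\end{proof}

% ======================================================
\section{The Optimal Width and the Asymptotic Failure Probability}\label{sec:main}
% ======================================================

We first bound the failure probability from below, for every width.

\begin{lemma}\label{lem:lower}
Let $2\le l\le n/2-1$ and $x=l/n$. Then
\begin{equation}\label{eq:lower}
q(n,m,l)\ge\Big(1-x-\frac1n\Big)^m
\qquad\text{and}\qquad
q(n,m,l)\ge\frac{\big(2\sqrt{x(1-x)}\,\big)^{m+1}}{2(m+1)}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is the probability that candidate $1$ receives no vote in $A$.
For the second, let $h=\lceil m/2\rceil$. If $N(W)=h$, then by
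Lemma~\ref{lem:arcs}(ii) candidate $1$ cannot win a final against any member of
$B$. Hence
\[
q(n,m,l)\ge\binom mh x^h(1-x)^{m-h}\ge\frac{2^m}{m+1}\,[x(1-x)]^{(m+1)/2},
\]
because $\binom mh$ is the largest of $m+1$ binomial coefficients with sum
$2^m$, and both $h$ and $m-h$ are at most $(m+1)/2$.
\end{proof}

Next we bound it from above, for one width.

\begin{lemma}\label{lem:upper}
If $n\ge10$, then $q(n,m,\lfloor n/5\rfloor)\le n\,\big(4/5+3/\sqrt n\,\big)^m$.
\end{lemma}

\begin{proof}
Let $S,T\subseteq[n]$ be disjoint, with $|S|=an$ and $|T|=bn$. For $t\ge1$,
Markov's inequality and independence give
\begin{equation}\label{eq:markov}
\Prob\big(N(T)\ge N(S)\big)\le\E\,t^{N(T)-N(S)}
=\Big(1-a-b+\frac at+bt\Big)^m .
\end{equation}
Take $l=\lfloor n/5\rfloor$. Candidate $1$ is elected if each leader has more
votes than every other member of his group, and $1$ beats $l+1$ in the final.
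In each of the $n-2$ first-round comparisons, Lemma~\ref{lem:arcs}(i) gives
$a>1/5$ and $b\le2/n$. With $t=\sqrt n$, the base in \eqref{eq:markov} is at
most $4/5+3/\sqrt n$. In the final, $T=W$, so $b\le1/5$ and $a=1-b$. With $t=2$,
the base is $(1+3b)/2\le4/5$. The union bound completes the proof.
\end{proof}

We can now prove Theorem~2 of \cite{DDM}. There, the second conclusion is stated
only as an upper bound on the $\limsup$.

\begin{theorem}\label{thm:main}
Let $M:\N\to\N$ satisfy $M(n)/\log n\to\infty$, and let
$l_n\in L_{opt}(n,M(n))$ for all large even $n$. Then, under
Assumption~\ref{ass},
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac{l_n}{n}=\frac15
\qquad\text{and}\qquad
\lim_{n\to\infty}\frac{\log\big[1-p_1(n,M(n),l_n)\big]}{M(n)}=\log\frac45 .
\end{equation}
\end{theorem}

\begin{proof}
Write $m=M(n)$, $x_n=l_n/n$ and $q_n=q(n,m,l_n)$. Since $l_n$ is optimal and
$n^{1/m}\to1$, Lemma~\ref{lem:upper} gives
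\begin{equation}\label{eq:key}
q_n^{1/m}\le\frac45+o(1).
\end{equation}
Since $m\to\infty$, taking roots in \eqref{eq:lower} yields
\[
1-x_n\le\frac45+o(1)
\qquad\text{and}\qquad
2\sqrt{x_n(1-x_n)}\le\frac45+o(1).
\]
The first inequality says that $x_n\ge1/5-o(1)$. The second says that
$x_n\le1/5+o(1)$, because $2\sqrt{x(1-x)}$ is strictly increasing on $[0,1/2]$
and equals $4/5$ at $x=1/5$. Thus $x_n\to1/5$. Finally,
$q_n^{1/m}\ge1-x_n-1/n\to4/5$, which together with \eqref{eq:key} gives
$q_n^{1/m}\to4/5$.
\end{proof}

% ======================================================
\section{Slowly Growing Electorates}\label{sec:slow}
% ======================================================

The comparison between $M(n)$ and $\log n$ was used only to absorb the factor
$n$ in Lemma~\ref{lem:upper}. This factor can be avoided by taking the union
bound over voters instead of candidates.

\begin{lemma}\label{lem:voters}
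If $n\ge10$ and $t=\min\{m,\sqrt n\}$, then
\[
q(n,m,\lfloor n/5\rfloor)\le3m^2\Big(\frac45+\frac3t\Big)^{m-1}.
\]
\end{lemma}

\begin{proof}
Take $l=\lfloor n/5\rfloor$. Fix one of the two groups, let $S$ be the arc of
its leader, and let $T(s)$ be the arc containing $s$. If the leader does not
win, then another candidate has the largest number of votes, and this number is
positive. So there is a voter $j$ with $s_j\notin S$ and $N(T(s_j))\ge N(S)$.

Fix $j$ and condition on $s_j=s$, where $s\notin S$. In the expectation in
\eqref{eq:markov}, with $T=T(s)$, voter $j$ now contributes the factor $t$. Each
other voter contributes a factor at most $4/5+1/t+2t/n\le4/5+3/t$. Therefore
\[
\Prob\big(N(T(s))\ge N(S)\,\big|\,s_j=s\big)\le t\Big(\frac45+\frac3t\Big)^{m-1}.
\]
Average over $s$, sum over the $m$ voters and the two groups, and use $t\le m$.
The final between $1$ and $l+1$ adds at most $(4/5)^m$, as in
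Lemma~\ref{lem:upper}.
\end{proof}

\begin{theorem}\label{thm:slow}
Let $M:\N\to\N$ be arbitrary, and let $l_n\in L_{opt}(n,M(n))$ for all large
even $n$. Under Assumption~\ref{ass}, the two limits in \eqref{eq:main} both
hold if and only if $M(n)\to\infty$ along even $n$.
\end{theorem}

\begin{proof}
If $M(n)\to\infty$, then Lemma~\ref{lem:voters} gives \eqref{eq:key}, and the
rest of the proof of Theorem~\ref{thm:main} is unchanged.

Otherwise there is a fixed $m$ with $M(n)=m$ for infinitely many even $n$.
Suppose that $l_n/n\to1/5$. Candidate $1$ fails if no seed lies in $V_A(1)$. He
also fails if the seeds are distinct and all lie in $\{n-l_n+1,\ldots,n\}$: the
vote in $B$ is then tied if $m\ge2$, while if $m=1$ the only voter elects her
own seed. These two events are disjoint, and along the subsequence their
probabilities tend to $(4/5)^m$ and $(1/5)^m$. The sum exceeds $(4/5)^m$, so the
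second limit in \eqref{eq:main} fails.
\end{proof}

% ======================================================
\section{Conclusions}
% ======================================================

Within the family of partitions of \cite{DDM}, and for independent uniform
seeds, the ratio $1/5$ balances two events. A narrow block risks leaving the
favored candidate without any first-round vote. A wide block risks that half of
the voters prefer the whole opposing group to him. As $n$ and $m$ tend to
infinity, at any relative speed, these two risks determine both the optimal
relative width and the exponential rate of failure.

\end{document}
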